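\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\man}{\mathcal{M}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\dprod}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The augmented graph Laplacian and its exact convergence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When data lie on a $d$-dimensional manifold that is closed under a known compact group~$G$ of dimension~$d_G$, the $G$-invariant graph Laplacian ($G$-GL) of Rosen, Hoyos, Cheng, Kileel and Shkolnisky uses the whole orbit of each of the $N$ samples. It approximates the Laplace--Beltrami operator at the rate $N^{-2/(q+6)}$, where $q=d-d_G$. For connected~$G$, we determine up to constant factors the smallest error of the standard graph Laplacian when each sample is instead replaced by $K$ freely chosen points of its orbit. On a region that contains a neighborhood of an orbit, this error is
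\[
(NK)^{-2/d}\log N+(\log N/N)^{2/(q+6)}.
\]
Thus no augmentation improves on the $G$-GL there, and one point per orbit matches it if and only if $d_G\le5$. On a region that contains no complete orbit, which may be all but an arbitrarily small part of the manifold, the error is
\[
(NK)^{-2/d}\log N+(\log N/N)^{2/q}\log N.
\]
On such a region, for $1\le d_G\le5$, merely moving each sample along its orbit gives a polynomially faster rate than the $G$-GL.
\end{abstract}

\section{Introduction}\label{secIntro}
High-dimensional data are often modeled as samples from a manifold of much lower dimension, and the graph Laplacian is the usual tool for reading the geometry of that manifold off the samples~\cite{BN,CL}. Let $X=\{x_1,\ldots,x_N\}$ be independent uniform samples from a compact $d$-dimensional manifold $\man\subset\mathbb{C}^n$. The normalized graph Laplacian with bandwidth~$\epsilon$ is the matrix
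\begin{equation}\label{eq:GL}
\tilde L=I-D^{-1}W,\qquad W_{ij}=e^{-\norm{x_i-x_j}^2/\epsilon},\qquad D=\operatorname{diag}\Big(\sum_jW_{ij}\Big).
\end{equation}
Singer~\cite{Singer} showed that $\frac4\epsilon\tilde L$, applied to a smooth function, reproduces the Laplace--Beltrami operator~$\Delta_\man$ with a pointwise error of order $\epsilon+N^{-1/2}\epsilon^{-1/2-d/4}$. The best bandwidth turns this into $N^{-2/(d+6)}$.

Suppose now that $\man$ is closed under a known compact group~$G$ of unitary matrices, of dimension~$d_G$, and put $q=d-d_G$. Rosen, Hoyos, Cheng, Kileel and Shkolnisky~\cite{RHCKS} introduced the $G$-invariant graph Laplacian ($G$-GL), which is~\eqref{eq:GL} formed from all the points $A\cdot x_i$, $A\in G$. They proved that its pointwise error is
\begin{equation}\label{eq:source}
O(\epsilon)+O\big(N^{-1/2}\epsilon^{-1/2-q/4}\big),
\end{equation}
which gives the rate $N^{-2/(q+6)}$.

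Between a single point and a whole orbit lies data augmentation, in which $x_i$ is replaced by $A_{i1}\cdot x_i,\ldots,A_{iK}\cdot x_i$. In~\cite{RHCKS}, augmentation is discussed as an approximate and costly substitute for the $G$-GL. This raises two questions. Can some other way of placing the samples along their orbits improve on~\eqref{eq:source}? And how many points per orbit does~\eqref{eq:source} really require? We answer both, allowing the elements~$A_{ik}$ to depend on the data.

We make three contributions. First, we prove lower bounds. If accuracy is required in a neighborhood of an orbit, then no augmentation, finite or infinite, has a uniform error of smaller order than $(\log N/N)^{2/(q+6)}$, at any bandwidth. Moreover, no set of $M$ points, however placed and weighted, has an error of smaller order than $M^{-2/d}\log M$. Second, we show that the sum of these two bounds, with $M=NK$, is attained for every~$K$. It follows that the rate of the $G$-GL is reached by an ordinary $N\times N$ graph Laplacian exactly when $d_G\le5$. Third, we show that the first lower bound disappears on any compact set that misses a piece of every orbit, and we find the exact rate there too. For $K=1$ it is $N^{-2/d}\log N$. In other words, a known circle action is enough to turn a random sample into a point set that is optimal outside a region of arbitrarily small volume.

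Section~\ref{secRelated} describes earlier work, and Section~\ref{secPrelim} collects the facts we use. Section~\ref{secMain} states the main results. Section~\ref{secData} shows that the augmentation can be selected without knowing~$\man$, and Section~\ref{secSummary} lists what remains open. The proofs are in the appendices.

\section{Related work}\label{secRelated}
Three lines of work bear on our results. The first concerns invariant graph Laplacians. Landa and Shkolnisky~\cite{LS} proved~\eqref{eq:source} for $G=SO(2)$, and general groups are treated in~\cite{RHCKS,HK}. Vigder et al.~\cite{VHTAKM} recently obtained the same exponent for three families of invariant kernels, which converge to operators on the quotient. These are upper bounds for constructions that use the entire group. Minimax bounds are known for the different problem of estimating eigenpairs under an unknown density, with no group~\cite{GLV,CD}.

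The second concerns the statistics of augmentation. Chen, Dobriban and Lee~\cite{CDL} explain its benefit as a reduction of variance by averaging over orbits. Tahmasebi, Weber and Jegelka~\cite{TWJ} study how well averaging over a subset of the group imitates averaging over all of it. In these works full augmentation is the benchmark. Here the group elements vary from one sample to the next and depend on the whole data set, which is what allows a finite augmentation to outperform the full one.

The third, from which our construction borrows, concerns cubature with equal weights. Bondarenko, Radchenko and Viazovska~\cite{BRV} used Brouwer's theorem and a sampling inequality to obtain spherical designs of optimal size, and Gariboldi and Gigante~\cite{GG} extended this to manifolds. The idea of sliding nodes along a path is due to Kane~\cite{Kane}. A Brouwer argument in the $L^1$ norm with reweighted measures, close to the one below, is used by Ehler~\cite{Ehler} for design curves. In these works the location of the nodes is the designer's choice, whereas each of our nodes is confined to its own random orbit. One can also replace every orbit separately by a cubature formula, as in Kuperberg~\cite{Kuperberg}, but resolving a Gaussian in this way takes at least of order $\epsilon^{-d_G/2}$ points per orbit. We let many nearby orbits share one formula.

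Finally, our lower bounds use two familiar devices. One is the use of band-limited test functions to bound the holes of a cubature formula (see~\cite{BEG} for such bounds). The other is the second moment method for a mixture of alternatives~\cite{IS}.

\section{Preliminaries}\label{secPrelim}

\subsection{The group action}
Throughout, $\man\subset\mathbb{C}^n\cong\mathbb{R}^{2n}$ is a smooth, compact, connected submanifold without boundary, of real dimension~$d$. The group $G\subset\mathrm{U}(n)$ is compact and connected, it maps $\man$ to itself, and $q=d-d_G\ge1$. We write $\mu$ for the normalized volume of~$\man$, and $\mu_N$ for the empirical measure of~$X$. Norms of vectors and tensors are Euclidean, and $B(x,r)=\{y\in\man:\norm{y-x}<r\}$.

Let $\man_0$ be the open invariant set of points with trivial stabilizer. The hypothesis of~\cite{RHCKS} is that $\mu(\man_0)=1$. Errors will be measured on a fixed compact set $S\subset\man_0$ with nonempty interior. If the action is free, one may take $S=\man$. The letters $c,C$ denote positive constants that depend only on $\man$, $G$ and~$S$, and $a\asymp b$ means $cb\le a\le Cb$. ``With high probability'' means with probability tending to one as $N\to\infty$.

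The distance between orbits and the tubes around them are
\[
\rho(x,z)=\min_{A\in G}\norm{x-Az},\qquad U(z,r)=\{x\in\man:\rho(x,z)<r\}.
\]
Let $\eta$ be the Haar probability measure of~$G$. For $z$ in a compact subset of~$\man_0$, the embeddings $A\mapsto Az$ are uniformly bi-Lipschitz. Since $\mu(B(x,r))\asymp r^d$, it follows that for such~$z$ and $0<r\le1$,
\begin{equation}\label{eq:tubes}
\mu(U(z,r))\asymp r^q,\qquad \eta\{A:\norm{Az-z}<r\}\le Cr^{d_G}.
\end{equation}

\subsection{Haar averages}
We abbreviate $\nu(f)=\int f\,d\nu$. The averages of a function~$f$ and of a signed measure~$\nu$ over the group are defined by
\[
\bar f(x)=\int_Gf(Ax)\,d\eta(A),\qquad \bar\nu(f)=\nu(\bar f).
\]
As $\mu$ is invariant, $\mu(\bar fg)=\mu(f\bar g)$. The measure $\bar\mu_N$ spreads the mass~$1/N$ uniformly over the orbit of each sample.

\subsection{Harmonic analysis on the manifold}
We take $\Delta_\man$ to be nonnegative, and put $k_\epsilon(x,y)=e^{-\norm{x-y}^2/\epsilon}$ and $Z_\epsilon=(\pi\epsilon)^{d/2}/\mathrm{Vol}(\man)$. There is a smooth function~$E$ such that for each smooth~$f$, uniformly in $x\in\man$,
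\begin{equation}\label{eq:bias}
Z_\epsilon^{-1}\int k_\epsilon(x,y)f(y)\,d\mu(y)=f(x)+\frac\epsilon4\big(E(x)f(x)-\Delta_\man f(x)\big)+O(\epsilon^2);
\end{equation}
see~\cite{CL,Singer}.

For $T\ge1$, let $\Pi_T$ be the real span of the eigenfunctions of~$\Delta_\man$ with eigenvalue at most~$T^2$. This space is $G$-invariant. It is classical that $\dim\Pi_T\le CT^d$, and that $\norm{p}_\infty\le CT^{d/2}\norm{p}_2$ for $p\in\Pi_T$. Here and below, $L^s$ norms refer to~$\mu$. The localization estimate for smooth spectral cutoffs (\cite[Theorem~2.1]{FM}, \cite[Theorem~10]{GG}) gives
\[
\norm{\nabla p(x)}\le C\int T^{d+1}(1+T\norm{x-y})^{-d-2}|p(y)|\,d\mu(y),\qquad p\in\Pi_T.
\]
The kernel on the right changes by a bounded factor when $x$ moves by $O(1/T)$. Hence the oscillation $\omega_{p,s}(x)=\sup_{y,y'\in B(x,s)}|p(y)-p(y')|$ satisfies
\begin{equation}\label{eq:osc}
\norm{\omega_{p,s}}_1\le CsT\norm{p}_1,\qquad p\in\Pi_T,\quad sT\le1.
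\end{equation}

\section{The augmented graph Laplacian}\label{secMain}
The operators we wish to compare are all instances of one formula.

\begin{definition}
For a probability measure~$\nu$ on~$\man$ and $x\in\man$, let $D_\nu(x)=\int k_\epsilon(x,y)\,d\nu(y)$ and
\begin{equation}\label{eq:L}
L_{\nu,\epsilon}f(x)=\frac{4}{\epsilon D_\nu(x)}\int k_\epsilon(x,y)\big(f(x)-f(y)\big)\,d\nu(y).
\end{equation}
A \emph{$K$-fold augmentation} of~$X$ is a list $Y=(A_{ik}x_i)_{i\le N,\,k\le K}$ with $A_{ik}\in G$. Its empirical measure is denoted by~$\nu_Y$.
\end{definition}

For $\nu=\bar\mu_N$ and $x=Ax_i$, formula~\eqref{eq:L} is $4/\epsilon$ times the normalized $G$-GL. For $\nu=\nu_Y$ and $x\in Y$, it is $4/\epsilon$ times the matrix~\eqref{eq:GL} built from~$Y$, and at other points it is the usual out-of-sample extension. Every augmentation satisfies $\bar\nu_Y=\bar\mu_N$.

\begin{definition}
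Let $\mathcal F$ be the set of smooth real functions on~$\mathbb{R}^{2n}$ whose partial derivatives of orders one to four are bounded by~$1$. The error at a point, the error on~$S$, and the optimal error with $K$ copies are
\begin{gather*}
e_{\nu,\epsilon}(x)=\sup_{f\in\mathcal F}|L_{\nu,\epsilon}f(x)-\Delta_\man f(x)|,\qquad
\Err_S(\nu,\epsilon)=\sup_{x\in S}e_{\nu,\epsilon}(x),\\
\Err_S^*(X,K)=\inf_{Y}\,\inf_{\epsilon>0}\Err_S(\nu_Y,\epsilon),
\end{gather*}
where $Y$ runs over the $K$-fold augmentations of~$X$.
\end{definition}

Every smooth function on~$\man$ is a multiple of the restriction of some $f\in\mathcal F$. The error is determined by the local moments
\[
m_s=m_s(x)=\frac1{D_\nu(x)}\int (y-x)^{\otimes s}k_\epsilon(x,y)\,d\nu(y),\qquad s=1,\ldots,4.
\]
Let $P_x$ be the orthogonal projection onto the tangent space at~$x$, and let the normal vector~$H_x$ be the trace of the second fundamental form. For a multi-index~$\alpha$, put $F_{x,\alpha}(y)=k_\epsilon(x,y)(y-x)^\alpha$.

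\begin{lemma}\label{lem:moments}
For all $\nu$, $\epsilon>0$ and $x\in\man$,
\begin{equation}\label{eq:moments}
e_{\nu,\epsilon}(x)\asymp\norm{\tfrac4\epsilon m_1-H_x}+\norm{\tfrac2\epsilon m_2-P_x}+\tfrac1\epsilon\big(\norm{m_3}+\norm{m_4}\big).
\end{equation}
Furthermore, the following hold.
\begin{enumerate}
\item[(a)] There is $\delta_0>0$ such that $e_{\nu,\epsilon}(x)\le\delta\le\delta_0$ implies $\epsilon\le C\delta$ and $\norm{\nabla_\man\log D_\nu(x)}\le C\delta$.
\item[(b)] If $|(\nu-\mu)(F_{x,\alpha})|\le\Lambda\epsilon^{(d+|\alpha|+3)/2}$ for all $|\alpha|\le4$, and $\epsilon$ is small enough in terms of~$\Lambda$, then $e_{\nu,\epsilon}(x)\le C(1+\Lambda)\epsilon$.
\end{enumerate}
\end{lemma}
\noindent Appendix~\ref{appMoments} contains the proof.

\subsection{Lower bounds}
The rate~\eqref{eq:source}, with the logarithm that uniformity over~$S$ requires, is
\[
\delta_N=\Big(\frac{\log N}{N}\Big)^{2/(q+6)}.
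\]
There are three obstructions to accuracy: the number of points, the gaps between the sampled orbits, and the fluctuations in the number of orbits per tube.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For every $M\ge2$, every $\nu$ carried by at most $M$ points, and every $\epsilon>0$,
\[
\Err_S(\nu,\epsilon)\ge cM^{-2/d}\log M.
\]
\item[(b)] With high probability, for every $\nu$ carried by $G\cdot X$ and every $\epsilon>0$,
\[
\Err_S(\nu,\epsilon)\ge c\,(\log N/N)^{2/q}\log N.
\]
\item[(c)] Suppose that the interior of~$S$ contains an orbit. With high probability, for every $\nu$ with $\bar\nu=\bar\mu_N$ and every $\epsilon>0$,
\[
\Err_S(\nu,\epsilon)\ge c\,\delta_N.
\]
\end{enumerate}
\end{theorem}
\noindent Appendix~\ref{appLower} contains the proof. Note that $\nu$ and $\epsilon$ may be chosen after seeing the data, and with full knowledge of~$\man$. Part~(c) covers every way of spreading the mass of each sample over its orbit.

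\subsection{Convergence of the augmented graph Laplacian}
Our main result is that there are no other obstructions.

\begin{theorem}\label{thm:main}
Let $S\subset\man_0$ be compact with nonempty interior. With high probability, the following hold simultaneously for all $K\ge1$.
\begin{enumerate}
\item[(a)] The $G$-GL satisfies $\inf_{\epsilon>0}\Err_S(\bar\mu_N,\epsilon)\asymp\delta_N$.
\item[(b)] If the interior of~$S$ contains an orbit, then
\begin{equation}\label{eq:rate1}
\Err_S^*(X,K)\asymp\frac{\log N}{(NK)^{2/d}}+\Big(\frac{\log N}{N}\Big)^{2/(q+6)}.
\end{equation}
\item[(c)] If $S$ contains no complete orbit, then
\begin{equation}\label{eq:rate2}
\Err_S^*(X,K)\asymp\frac{\log N}{(NK)^{2/d}}+\Big(\frac{\log N}{N}\Big)^{2/q}\log N.
\end{equation}
\end{enumerate}
\end{theorem}
\noindent Appendix~\ref{appUpper} contains the proof.

For $K=1$, the first term in~\eqref{eq:rate1} is $O(\delta_N)$ exactly when $d<q+6$. Thus, \emph{one point per orbit attains the rate of the $G$-GL if and only if $d_G\le5$}. For $d_G\ge6$, the number of copies that is necessary and sufficient is
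\[
K\asymp N^{(d_G-6)/(q+6)}(\log N)^{d/2-d/(q+6)}.
\]

The reason for the difference between \eqref{eq:rate1} and~\eqref{eq:rate2} is as follows. The variance term in~\eqref{eq:source} arises because some tubes hold more than their share of the samples, and others fewer. Moving points along orbits cannot change these counts, so in a neighborhood of an orbit the imbalance must show somewhere. It can, however, be confined to any open set that meets every orbit, and the configuration can be made almost perfectly uniform elsewhere. For $K=1$ the error on~$S$ is then of order $N^{-2/d}\log N$, which by Theorem~\ref{thm:lower}(a) is the best possible for any $N$ points.

\begin{remark}
If $d_G\ge1$ and $\mu(\man_0)=1$, the set~$S$ in part~(c) can have measure arbitrarily close to one. Indeed, take a large compact invariant subset of~$\man_0$. Finitely many compact pieces of local sections meet all of its orbits. They have measure zero, and we remove a thin open neighborhood of them.
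\end{remark}

\begin{remark}
Dependence on the data is essential. If $K=1$ and the group elements are independent of~$X$, then $Y$ is again a uniform sample. Its optimal error is of order $(\log N/N)^{2/(d+6)}$, by part~(a) for the trivial group.
\end{remark}

\subsection{Examples}
Table~\ref{tab} evaluates the rates for the two actions simulated in~\cite{RHCKS}, and for in-plane rotations acting freely on a manifold of projection images. For $SU(2)$ acting on the sphere~$\mathbb{S}^4$, the orbits are the parallels. Part~(b) applies to the complement of two polar caps, and part~(c) to the complement of a thin neighborhood of one closed meridian arc from pole to pole.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
action & $d$ & $q$ & standard GL & $G$-GL & $K=1$ in \eqref{eq:rate1} & $K=1$ in \eqref{eq:rate2}\\ \hline
$SU(2)$ on $\mathbb{S}^4$ & 4 & 1 & $N^{-1/5}$ & $N^{-2/7}$ & $N^{-2/7}$ & $N^{-1/2}$\\ \hline
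$\mathbb{T}^2$ on $\mathbb{S}^3$ & 3 & 1 & $N^{-2/9}$ & $N^{-2/7}$ & $N^{-2/7}$ & $N^{-2/3}$\\ \hline
$SO(2)$ on $SO(3)$ & 3 & 2 & $N^{-2/9}$ & $N^{-1/4}$ & $N^{-1/4}$ & $N^{-2/3}$\\ \hline
\end{tabular}
\caption{Optimal errors, with logarithmic factors omitted.}\label{tab}
\end{table}

\section{Choosing the augmentation from the data}\label{secData}
The infimum defining $\Err_S^*$ involves the unknown manifold. It can be replaced by a quantity that involves only $\nu$, $\epsilon$ and~$d$. Define
\[
\hat e_{\nu,\epsilon}(x)=\min_P\Big\{\norm{\tfrac2\epsilon m_2-P}+\tfrac1\epsilon\norm{Pm_1}\Big\}+\tfrac1\epsilon\big(\norm{m_3}+\norm{m_4}\big),
\]
where $P$ runs over the orthogonal projections of rank~$d$ in~$\mathbb{R}^{2n}$.

\begin{lemma}\label{lem:certificate}
For $x\in\man$ we have $\hat e_{\nu,\epsilon}(x)\le Ce_{\nu,\epsilon}(x)$. If $\hat e_{\nu,\epsilon}(x)\le c$, then also $e_{\nu,\epsilon}(x)\le C\hat e_{\nu,\epsilon}(x)$.
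\end{lemma}
\noindent Appendix~\ref{appCert} contains the proof.

Now choose $Y$ and $\epsilon$ so that $\sup_{x\in S\cap G\cdot X}\hat e_{\nu_Y,\epsilon}(x)$ is within $N^{-2}$ of its infimum. By Lemma~\ref{lem:certificate} and Theorem~\ref{thm:main}, with high probability this pair attains the upper bound in \eqref{eq:rate1} or~\eqref{eq:rate2} on $S\cap G\cdot X$. That set comprises all points of~$S$ at which the $G$-GL is defined in~\cite{RHCKS}, including all vertices of the new graph that lie in~$S$. The minimization is not convex, and we make no claim about its computational cost.

\section{Summary and future work}\label{secSummary}
We have found the exact order of the best error that $K$ points per orbit can give the graph Laplacian. Near a complete orbit, the rate of the $G$-GL cannot be improved by any augmentation, and for $d_G\le5$ it needs no additional points. Once a thin set meeting every orbit is excluded, the rate can be improved by a power of~$N$.

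Like~\eqref{eq:source}, these results concern the action of the operator on smooth functions, and not its spectrum. The lower bounds apply to the Gaussian construction~\eqref{eq:L}, and not to all estimators of~$\Delta_\man$. We have not treated sets~$S$ that contain an orbit but no neighborhood of one. The main open problem is algorithmic. Our augmentations come from Brouwer's theorem, and it would be useful to compute equally good ones efficiently.

\appendix

\section{Proof of Lemma~\ref{lem:moments}}\label{appMoments}
Let $f',f'',f'''$ be the ambient derivatives of $f\in\mathcal F$ at~$x$. Then $\Delta_\man f(x)=-\dprod{f'}{H_x}-\dprod{f''}{P_x}$. The mean of $\norm{y-x}^4$ under the probability measure $k_\epsilon(x,\cdot)\nu/D_\nu(x)$ is at most $C\norm{m_4}$. Taylor's formula therefore gives
\[
\Delta_\man f(x)-L_{\nu,\epsilon}f(x)=\dprod{f'}{\tfrac4\epsilon m_1-H_x}+\dprod{f''}{\tfrac2\epsilon m_2-P_x}+\tfrac2{3\epsilon}\dprod{f'''}{m_3}+O\big(\tfrac1\epsilon\norm{m_4}\big),
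\]
which is the upper bound in~\eqref{eq:moments}. For the lower bound, take the monomials $(y-x)^\alpha$ with $1\le|\alpha|\le4$, cut off outside a ball containing~$\man$. They lie in $C\mathcal F$, and each isolates one entry of one of the four tensors in~\eqref{eq:moments}.

(a) If $\delta_0$ is small, then~\eqref{eq:moments} gives $\tr m_2\ge d\epsilon/4$. By the Cauchy--Schwarz inequality, $(\tr m_2)^2\le C\norm{m_4}\le C\epsilon\delta$, and so $\epsilon\le C\delta$. The second claim holds because $\nabla_\man\log D_\nu(x)=\frac2\epsilon P_xm_1$ and $P_xH_x=0$.

(b) Apply~\eqref{eq:bias} to the finitely many monomials~$y^\beta$ with $|\beta|\le4$. Each $(y-x)^\alpha$ is a combination of these with bounded coefficients. Hence, for $\nu=\mu$, the right side of~\eqref{eq:moments} is $O(\epsilon)$. In particular, the $s$-th moment of~$\mu$ is $O(\epsilon^{s/2})$. Since $D_\mu\asymp\epsilon^{d/2}$, the hypothesis implies that the $s$-th moments of $\nu$ and~$\mu$ differ by at most $C\Lambda\epsilon^{(s+3)/2}\le C\Lambda\epsilon^2$. Now use~\eqref{eq:moments}. \qed

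\section{Proof of Theorem~\ref{thm:lower}}\label{appLower}
We first show that a hole in the support of~$\nu$ forces a large bandwidth. This gives parts (a) and~(b). Part~(c) is then obtained from the fluctuations of the sample in the quotient.

\subsection{Holes in the support}
\begin{lemma}\label{lem:hole}
For each $r_0>0$ there are $\delta_1\in(0,\delta_0]$ and $c>0$ with the following property. If $e_{\nu,\epsilon}\le\delta_1$ on $B(x_0,r_0)$, and $\nu(B(x_0,r))=0$ for some $0<r\le1/2$, then $\epsilon\ge cr^2\log(1/r)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:moments}(a), we can make $\epsilon$ as small as we wish by decreasing~$\delta_1$. We begin by passing to the tangent space, identified with~$\mathbb{R}^d$. Put
\[
R=\epsilon^{-1/8},\qquad \mathcal B=B(x_0,4R\sqrt\epsilon),\qquad \Phi(y)=P_{x_0}(y-x_0)/\sqrt\epsilon,\qquad \Gamma(v)=e^{-\norm v^2}.
\]
The set $\mathcal B$ is a graph of height $O(\epsilon^{3/4})$ over the tangent space. Thus $\Phi(\mathcal B)$ contains the ball $\norm v\le R$, and for $x,y\in\mathcal B$ we have $\norm{y-x_0}\le2\sqrt\epsilon\norm{\Phi(y)}$ and
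\[
k_\epsilon(x,y)=\Gamma(\Phi(x)-\Phi(y))\big(1+O(\epsilon^{1/2})\big).
\]
Lemma~\ref{lem:moments}(a) gives $D_\nu(x)=D_\nu(x_0)(1+O(\epsilon^{3/8}))$ on~$\mathcal B$. Let $\sigma$ be the image under~$\Phi$ of $\nu|_{\mathcal B}/D_\nu(x_0)$. Then $\Gamma*\sigma\le2$ on $\Phi(\mathcal B)$, which carries~$\sigma$. Hence every unit ball has $\sigma$-mass at most~$2e^4$, and $\Gamma*\sigma$ is bounded on~$\mathbb{R}^d$.

If $x\in\mathcal B$ and $\norm{\Phi(x)}\le R$, the points outside~$\mathcal B$ are at distance at least $2R\sqrt\epsilon$ from~$x$. By~\eqref{eq:moments} we have $\tr m_2(x)\le C\epsilon$, so by Markov's inequality these points contribute at most a fraction $C/R^2$ of~$D_\nu(x)$. Altogether,
\begin{equation}\label{eq:flat}
\Gamma*\sigma\le C\ \text{ on }\mathbb{R}^d,\qquad \Gamma*\sigma(v)=1+O(\epsilon^{1/4})\ \text{ for }\norm v\le R.
\end{equation}

Next, fix a real Schwartz function~$\chi$ with compactly supported Fourier transform, dilated and scaled so that $\psi(v)=(1-\norm v^2)\chi(v)^2$ has integral~$1$. For $0<s\le1$, the function $\psi_s=s^{-d}\psi(\cdot/s)$ is nonpositive for $\norm v\ge s$. It equals $\Gamma*g_s$, where
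\[
\hat g_s(\xi)=\pi^{-d/2}e^{\norm\xi^2/4}\hat\psi(s\xi).
\]
This transform is supported in $\norm\xi\le C/s$, and its derivatives of order at most $d+2$ are bounded by $e^{C/s^2}$. Hence $|g_s(v)|\le e^{C/s^2}(1+\norm v)^{-d-2}$, while $\int g_s=\pi^{-d/2}$.

Take $s=\min\{1,r/(2\sqrt\epsilon)\}$, so that $\sigma$ has no mass in $\norm v<s$. By~\eqref{eq:flat},
\[
0\ge\int\psi_s\,d\sigma=\int g_s\cdot(\Gamma*\sigma)\,dv\ge\pi^{-d/2}-Ce^{C/s^2}\big(\epsilon^{1/4}+R^{-2}\big).
\]
Since $R^{-2}=\epsilon^{1/4}$, we get $s^2\le C/\log(1/\epsilon)$. For small~$\epsilon$ this excludes $s=1$, and so $\epsilon\ge cr^2\log(1/\epsilon)$. The claim follows if $\epsilon\le r$, and it is trivial otherwise.
\end{proof}

\subsection{Parts (a) and (b)}
Fix a ball $B(x_*,2r_0)\subset S$. By Lemmas \ref{lem:hole} and~\ref{lem:moments}(a), a $\nu$-null ball of radius $r\le1/2$ centered in $B(x_*,r_0)$ implies $\Err_S(\nu,\epsilon)\ge cr^2\log(1/r)$. This is also true when $\Err_S(\nu,\epsilon)>\delta_1$, trivially.

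For (a), compare volumes to see that $M$ balls of radius $cM^{-1/d}$ cannot cover $B(x_*,r_0)$.

For (b), let $r=c_1(\log N/N)^{1/q}$. By~\eqref{eq:tubes}, there are $J\ge cr^{-q}$ disjoint tubes of radius~$r$ centered in $B(x_*,r_0)$. If $c_1$ is small, each has measure at most $\log N/(4N)$. The number of tubes that contain no sample then has mean at least $JN^{-1/2}\to\infty$. Its variance is at most its mean, since the events that two disjoint sets are empty are negatively correlated. With high probability some tube is empty, and the ball of radius~$r$ about its center misses $G\cdot X$. \qed

\subsection{Part (c)}
Fix a tube $U(z_0,3r_0)\subset S$ and put $h=\delta_N^{1/2}$, so that $\log N/N=h^{q+6}$. Take a maximal family $z_1,\ldots,z_J\in U(z_0,r_0)$ with mutual $\rho$-distances at least~$8h$. Then $J\asymp h^{-q}$. As $\man$ is connected, there are points $z_j'$ with $\rho(z_j,z_j')=2h$. Let
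\[
\phi_j=\alpha_j\big(1-\rho(\cdot,z_j)/h\big)_+-\alpha_j'\big(1-\rho(\cdot,z_j')/h\big)_+,
\]
where $\alpha_j,\alpha_j'>0$ have maximum~$1$ and are chosen so that $\mu(\phi_j)=0$. The functions~$\phi_j$ are invariant, bounded by~$1$ and $(2/h)$-Lipschitz. They vanish outside the disjoint tubes $U(z_j,3h)$, and $\sigma_j^2:=\mu(\phi_j^2)\asymp h^q$.

\medskip\noindent\emph{Step 1.} We claim that with high probability
\begin{equation}\label{eq:max}
\max_j\mu_N(\phi_j)\ge ch^{q+3}.
\end{equation}
Let $t=c_2h^3$, so that $Nt^2\sigma_j^2\asymp c_2^2\log N$. Choose $c_2$ so small that $Nt^2\sigma_j^2\le\frac12\log J$. Let $\mathbb{P}_j$ be the law of $N$ independent samples from $(1+t\phi_j)\mu$. Under~$\mathbb{P}_j$, the variable $\mu_N(\phi_j)$ has mean $t\sigma_j^2$ and variance at most $2\sigma_j^2/N$. So it exceeds $t\sigma_j^2/2$ with probability $1-O(1/\log N)$, and \eqref{eq:max} holds with high probability under the mixture $J^{-1}\sum_j\mathbb{P}_j$.

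The density of this mixture with respect to $\mu^{\otimes N}$ is $J^{-1}\sum_j\prod_i(1+t\phi_j(x_i))$. The $\phi_j$ are centered and orthogonal, so its variance under $\mu^{\otimes N}$ is
\[
J^{-2}\sum_j\big((1+t^2\sigma_j^2)^N-1\big)\le J^{-1/2}.
\]
The total variation distance between the two laws thus tends to zero, which proves the claim.

\medskip\noindent\emph{Step 2.} Let $\vartheta\in(0,1)$ be a small number, to be fixed at the end. The constants below do not depend on it. Define
\[
\mathcal W_\epsilon\phi(y)=Z_\epsilon^{-1}\int k_\epsilon(x,y)\phi(x)\,d\mu(x),\qquad \psi_{j,\epsilon}=\mathcal W_\epsilon\phi_j-\phi_j.
\]
Consider $\epsilon$ in the interval $\mathcal I=[N^{-2},C_0\vartheta h^2]$, where $C_0$ is the constant of Lemma~\ref{lem:moments}(a). By~\eqref{eq:bias} and the Lipschitz bound, $\norm{\psi_{j,\epsilon}}_\infty\le C\sqrt\epsilon/h\le C\sqrt\vartheta$. Also $\norm{\psi_{j,\epsilon}}_1\le Ch^q$, and so $\mu(\psi_{j,\epsilon}^2)\le C\sqrt\vartheta\,h^q$.

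Apply Bernstein's inequality for each~$j$ and each~$\epsilon$ in a grid of mesh~$N^{-4}$. Between grid points use $\norm{\partial_\epsilon\psi_{j,\epsilon}}_\infty\le C/\epsilon\le CN^2$. We find that with high probability, for all~$j$ and all $\epsilon\in\mathcal I$,
\begin{equation}\label{eq:smooth}
|(\mu_N-\mu)(\psi_{j,\epsilon})|\le C\Big(\sqrt\vartheta\,h^q\frac{\log N}N\Big)^{1/2}+C\frac{\log N}N\le C\vartheta^{1/4}h^{q+3}.
\end{equation}

\medskip\noindent\emph{Step 3.} Assume \eqref{eq:max}, \eqref{eq:smooth}, and the existence of the empty tube found in part~(b). Suppose that $\bar\nu=\bar\mu_N$ and $\Err_S(\nu,\epsilon)\le\vartheta h^2$. Then $\nu$ is carried by $G\cdot X$, so Lemmas \ref{lem:hole} and~\ref{lem:moments}(a) give $\epsilon\in\mathcal I$ for large~$N$. They also give $\norm{\nabla_\man\log D_\nu}\le C\vartheta h^2$ on~$S$.

In particular, $D_\nu$ varies by a bounded factor on the geodesic ball of radius~$r_0$ about any point of $G\cdot z_j$. Since $\mu(D_\nu)=\nu(D_\mu)\le CZ_\epsilon$, we have $D_\nu\le CZ_\epsilon$ on these balls. Hence $|D_\nu(Ax)-D_\nu(Az_j)|\le CZ_\epsilon\vartheta h^3$ for all $A\in G$ and $x\in B(z_j,3h)$. Averaging over~$A$ gives
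\[
\big|\overline{D_\nu}(x)-\overline{D_\nu}(z_j)\big|\le CZ_\epsilon\vartheta h^3,\qquad x\in U(z_j,3h).
\]
Both $\phi_j$ and $\mathcal W_\epsilon\phi_j$ are invariant, and $\mu(\phi_j)=0$. Therefore
\[
|\mu_N(\mathcal W_\epsilon\phi_j)|=|\nu(\mathcal W_\epsilon\phi_j)|=Z_\epsilon^{-1}\big|\mu\big(\phi_j\overline{D_\nu}\big)\big|\le C\vartheta h^{q+3}.
\]
The same argument bounds $|\mu(\mathcal W_\epsilon\phi_j)|$, because $e_{\mu,\epsilon}\le C\epsilon\le C\vartheta h^2$ by Lemma~\ref{lem:moments}(b). Together with~\eqref{eq:smooth}, this yields $|\mu_N(\phi_j)|\le C\vartheta^{1/4}h^{q+3}$ for every~$j$. For small~$\vartheta$, this contradicts~\eqref{eq:max}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{appUpper}
The lower bounds in (b) and~(c) are contained in Theorem~\ref{thm:lower}. For~(a), note that when $\nu$ is invariant, so is the right side of~\eqref{eq:moments} as a function of~$x$. Thus $\Err_S(\bar\mu_N,\epsilon)\asymp\Err_{G\cdot S}(\bar\mu_N,\epsilon)$, and Theorem~\ref{thm:lower}(c) applies to~$G\cdot S$.

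The upper bounds take four steps. We discretize densities on~$G$ in a continuous way, and use this to prescribe the action of~$\nu_Y$ on~$\Pi_T$. We then approximate the Gaussian by elements of~$\Pi_T$, and finally check the hypotheses for a random sample.

\subsection{Discretizing densities on the group}
Give $G$ a bi-invariant Riemannian metric, scaled so that $\norm{Ax-Bx}\le\dist(A,B)$ for $x\in\man$. Let $\mathcal D$ be the set of continuous probability densities $w\ge1/2$ on~$G$, with the uniform norm.

\begin{lemma}\label{lem:tour}
There is $C_*$ such that for $0<r\le1$ and every integer $m\ge C_*r^{-d_G}$ there are continuous maps $A_1,\ldots,A_m:\mathcal D\to G$ with the following property. For each $w\in\mathcal D$, we can write $w\eta=\sigma_1+\cdots+\sigma_m$, where $\sigma_i$ is a positive measure of mass~$1/m$ supported within distance~$13r$ of~$A_i(w)$.
\end{lemma}
\begin{proof}
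Let $B_1,\ldots,B_L$ be a maximal $r$-separated set in~$G$, with Voronoi partition $V_1,\ldots,V_L$. Each $V_l$ lies within distance~$r$ of~$B_l$ and contains the open ball of radius~$r/2$ about it. So $\eta(V_l)\ge2/m$ if $C_*$ is large. As $G$ is connected, so is the graph that joins centers at distance at most~$2r$.

The vertices of a finite connected graph can be listed so that consecutive ones are at graph distance at most three~\cite{Sekanina}. We may therefore assume that $\dist(B_l,B_{l+1})\le6r$. Let $\gamma:[0,L]\to G$ be a $6r$-Lipschitz path with $\gamma(l)=B_l$ for $l=1,\ldots,L$.

Let $\Theta:[0,L]\to[0,1]$ be the piecewise linear function with $\Theta(0)=0$ and slope $\int_{V_l}w\,d\eta$ on $[l-1,l]$. All slopes are at least~$1/m$. Hence $s_i=\Theta^{-1}(i/m)$ depends continuously on~$w$, and $s_i-s_{i-1}\le1$. Put
\[
A_i(w)=\gamma(s_i),\qquad \sigma_i=\sum_l\operatorname{length}\big([s_{i-1},s_i]\cap[l-1,l]\big)\,w\eta|_{V_l}.
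\]
These measures add up to~$w\eta$, and $\sigma_i$ has mass $\Theta(s_i)-\Theta(s_{i-1})=1/m$. Only indices with $|l-s_i|\le2$ contribute to~$\sigma_i$, which gives the bound on its support.
\end{proof}

\subsection{Prescribing the low frequencies}
Let $Q_1,\ldots,Q_J$ be disjoint invariant Borel sets of positive measure with $Q_j\subset U(z_j,r)$, and let $\Omega$ be their union. Let $N_j$ be the number of samples in~$Q_j$, and put $a_j=N_j/(N\mu(Q_j))$. For signed measures, we write $\sigma\equiv\sigma'$ if $\sigma-\sigma'$ agrees on~$\Pi_T$ with a signed measure that is carried by $\man\setminus\Omega$ and whose total variation is at most an absolute constant. The next lemma is deterministic.

\begin{lemma}\label{lem:design}
There is $c_*>0$ with the following property. Let $T\ge1$ and $rT\le c_*$, and suppose that $|a_j-1|\le\theta\le1/2$ and $KN_j\ge C_*r^{-d_G}$ for all~$j$.
\begin{enumerate}
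\item[(a)] For every Borel function~$u$ with $|u|\le1/32$, there is a $K$-fold augmentation~$Y$ with $\nu_Y\equiv\bar\mu_N+(u-\bar u)\mu$.
\item[(b)] There is an invariant function~$g$ with $|g|\le\theta+CrT$ and $\bar\mu_N\equiv(1+g)\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $p\in\Pi_T$, write $\omega=\omega_{p,16r}$. By~\eqref{eq:osc}, we can choose $c_*$ so that $4\norm\omega_1\le\norm p_1/32$.

(a) Let $\Pi_T^0=\{p\in\Pi_T:\bar p=0\}$. To each $p\in\Pi_T^0$ we assign a configuration that favors the points where $p$ is positive. Fix~$j$, and put $z=z_j$ and $m=KN_j$. List each sample in~$Q_j$ exactly $K$ times, and move it along its orbit into $B(z,r)$. Call the resulting points $v_1,\ldots,v_m$. Define
\[
w_p(A)=1+\frac14\Big(\tanh p(Az)-\int_G\tanh p(Bz)\,d\eta(B)\Big),\qquad y_{ji}(p)=A_i(w_p)v_i,
\]
with the maps of Lemma~\ref{lem:tour}. Then $w_p\in\mathcal D$ and $w_p\le3/2$, and $y_{ji}(p)$ is continuous in~$p$.

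Let $x\in B(z,r)$. For $A$ in the support of~$\sigma_i$, both $y_{ji}(p)$ and~$Az$ lie in $B(Ax,16r)$. So $p(y_{ji}(p))\ge p(Az)-\omega(Ax)$. Likewise, $|p(Az)|\ge|p(Ax)|-\omega(Ax)$ for every~$A$. Integrate the first inequality against~$\sigma_i$ and sum over~$i$. Using $\bar p(z)=0$ and $t\tanh t\ge|t|-1$, we obtain
\begin{align*}
\frac1m\sum_ip(y_{ji}(p))&\ge\frac14\int_Gp(Az)\tanh p(Az)\,d\eta(A)-\frac32\bar\omega(x)\\
&\ge\frac14\overline{|p|}(x)-\frac14-2\bar\omega(x).
\end{align*}
The last expression is invariant in~$x$, so the bound holds for all $x\in Q_j$. Multiply it by $a_j\in[1/2,2]$ and integrate over~$Q_j$ to get
\begin{equation}\label{eq:cell}
\frac1{NK}\sum_ip(y_{ji}(p))\ge\int_{Q_j}\Big(\frac18|p|-\frac12-4\omega\Big)\,d\mu.
\end{equation}

Now define a continuous map $\Psi:\Pi_T^0\to\Pi_T^0$ by requiring that, for all $f\in\Pi_T^0$,
\[
\dprod{\Psi(p)}{f}_{L^2}=\frac1{NK}\sum_{j,i}f(y_{ji}(p))+\int_{\man\setminus\Omega}f\tanh p\,d\mu-\mu(fu).
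\]
By~\eqref{eq:cell},
\[
\dprod{\Psi(p)}{p}_{L^2}\ge\frac18\norm p_1-1-4\norm\omega_1-\frac1{32}\norm p_1\ge\frac1{16}\norm p_1-1.
\]
This is positive on a large sphere in the finite-dimensional space~$\Pi_T^0$. By Brouwer's theorem, $\Psi(p_0)=0$ for some~$p_0$.

Let $Y$ consist of the points $y_{ji}(p_0)$, together with $K$ unmoved copies of each sample outside~$\Omega$. On~$\Pi_T^0$, the measure~$\nu_Y$ agrees with $u\mu+\zeta$, where $\zeta$ is the restriction of $\mu_N-(\tanh p_0)\mu$ to $\man\setminus\Omega$. For $f\in\Pi_T$ we have $f-\bar f\in\Pi_T^0$, and therefore
\[
\nu_Y(f)=\nu_Y(\bar f)+\nu_Y(f-\bar f)=\bar\mu_N(f)+\mu\big(f(u-\bar u)\big)+(\zeta-\bar\zeta)(f).
\]
The measure $\zeta-\bar\zeta$ is carried by $\man\setminus\Omega$ and has total variation at most~$4$.

(b) Let $p\in\Pi_T$. If $x_i$ and~$x$ lie in~$Q_j$, then $\rho(x_i,x)<2r$, and so $|\bar p(x_i)-\bar p(x)|\le\bar\omega(x)$. Thus $\int_{Q_j}p\,d\bar\mu_N$ differs from $a_j\int_{Q_j}p\,d\mu$ by at most $2\int_{Q_j}\omega\,d\mu$. Summing over~$j$ and using~\eqref{eq:osc},
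\[
\Big|\int_\Omega p\,d(\bar\mu_N-\mu)\Big|\le(\theta+CrT)\norm p_1.
\]
By the Hahn--Banach theorem, this functional has the form $p\mapsto\mu(pg)$ with $|g|\le\theta+CrT$. It takes the same value on $p$ and on~$\bar p$, so we may replace $g$ by~$\bar g$.
\end{proof}

\subsection{The frequency content of the Gaussian}
\begin{lemma}\label{lem:band}
There is $C_1$ such that the following holds if $\epsilon\le1/2$ and $T^2\ge C_1\epsilon^{-1}\log(1/\epsilon)$. For all $x\in\man$ and $|\alpha|\le4$, there is $p\in\Pi_T$ with $\norm{F_{x,\alpha}-p}_\infty\le C\epsilon^{d/2+4}$.
\end{lemma}
\begin{proof}
Let $\xi$ be a centered Gaussian vector in~$\mathbb{R}^{2n}$ with covariance $(2/\epsilon)I$. Then $k_\epsilon(x,y)=\mathbb{E}\,e^{i\xi\cdot(y-x)}$. If $C_1$ is large, then
\[
\mathbb{P}(\norm\xi>T/2)\le2^ne^{-\epsilon T^2/32}\le C\epsilon^{d/2+4}.
\]
It therefore suffices to approximate $fe^{i\psi}$ uniformly for $\norm\xi\le T/2$, where $f(y)=(y-x)^\alpha$ and $\psi(y)=\xi\cdot(y-x)$. We can then average over~$\xi$ and take real parts.

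Let $\varphi$ be a normalized eigenfunction of~$\Delta_\man$ with eigenvalue $\lambda^2>T^2$. On~$\man$ we have $\norm{\nabla\psi}\le\lambda/2$, and the derivatives of $\psi/\lambda$ of each order are bounded. Put
\[
b=\frac f{\lambda^2-\norm{\nabla\psi}^2},\qquad f_1=\Delta_\man b-2i\nabla\psi\cdot\nabla b+ib\Delta_\man\psi.
\]
Then $(\lambda^2-\Delta_\man)(be^{i\psi})=(f-f_1)e^{i\psi}$, and the left side is orthogonal to~$\varphi$. Hence
\[
\mu(fe^{i\psi}\varphi)=\mu(f_1e^{i\psi}\varphi),\qquad \norm{f_1}_{C^s}\le C_s\lambda^{-1}\norm f_{C^{s+2}}.
\]
Iterating gives $|\mu(fe^{i\psi}\varphi)|\le C_s\lambda^{-s}$ for every~$s$. There are at most $C\lambda^d$ eigenfunctions up to frequency~$\lambda$, each bounded by $C\lambda^{d/2}$. So $fe^{i\psi}$ differs from its projection onto the frequencies at most~$T$ by $O(T^{-s})$ in the uniform norm, for every~$s$. Take $s=d+8$ and use $T\ge\epsilon^{-1/2}$.
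\end{proof}

\subsection{The convergence rate}
\noindent\emph{Choice of parameters.} Fix $\tau>0$ so small that the compact set $S'=\{x:\rho(x,S)\le2\tau\}$ lies in~$\man_0$. In case~(c), the continuous function $x\mapsto\max_A\dist(Ax,S)$ is positive on~$\man$, where the distance is Euclidean. After decreasing~$\tau$, the function $b(x)=(\dist(x,S)-\tau)_+$ then satisfies $\bar b\ge c$, and we put $\beta=\max(b/\bar b)\ge1$. In the other cases put $\beta=1$. Choose $\theta\le1/2$ and $c_3\le c_*$ so that $\beta(\theta+Cc_3)\le1/32$, with $C$ as in Lemma~\ref{lem:design}(b).

For each dyadic $r\le\tau$, fix a maximal $r$-separated set $\{z_j\}$ in $(\man,\rho)$. Its Voronoi cells can be taken invariant, and they satisfy $U(z_j,r/2)\subset Q_j\subset U(z_j,r)$. Keep the cells with $z_j\in S'$. Their union~$\Omega$ contains every point within distance~$\tau$ of~$S$. By~\eqref{eq:tubes}, each has measure at least~$cr^q$, and so there are at most $Cr^{-q}$ of them. If $C_2$ is large, Chernoff's inequality and a union bound show that with high probability $|a_j-1|\le\theta$ for all these cells and all dyadic $r\in[C_2(\log N/N)^{1/q},\tau]$. We work on this event, which does not depend on~$K$.

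Given $K$, let $r$ be the smallest dyadic number with
\[
r\ge C_2\big((NK)^{-1/d}+(\log N/N)^{1/q}\big),
\]
and put $T=c_3/r$ and $\epsilon_0=C_3r^2\log N$. Both $r$ and~$\epsilon_0$ tend to zero uniformly in~$K$. For large~$C_2$ we have $KN_j\ge cNKr^q\ge C_*r^{-d_G}$, so Lemma~\ref{lem:design} applies. Since $r\ge1/N$, for large~$C_3$ Lemma~\ref{lem:band} applies to every $\epsilon\in[\epsilon_0,1/2]$.

We shall use the following consequence. Suppose that $\nu$ and~$\nu'$ are probability measures, and that $\nu-\nu'$ agrees on~$\Pi_T$ with a signed measure~$\zeta$ of total variation at most~$C$ that vanishes within distance~$\tau$ of~$S$. Then $\nu-\nu'-\zeta$ annihilates the approximant of Lemma~\ref{lem:band}. Hence, for $x\in S$, $|\alpha|\le4$ and $\epsilon\in[\epsilon_0,1/2]$,
\begin{equation}\label{eq:transfer}
|(\nu-\nu')(F_{x,\alpha})|\le C\epsilon^{d/2+4}+Ce^{-\tau^2/\epsilon}\le C\epsilon^{(d+|\alpha|+3)/2}.
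\end{equation}

\medskip\noindent\emph{Part (c).} Take $g$ from Lemma~\ref{lem:design}(b) and put $u=gb/\bar b$. Then $|u|\le1/32$ and $\bar u=g$. Lemma~\ref{lem:design}(a) provides an augmentation with
\[
\nu_Y\equiv\bar\mu_N+(u-g)\mu\equiv\mu+u\mu.
\]
The function~$u$ vanishes within distance~$\tau$ of~$S$, so~\eqref{eq:transfer} holds for $\nu_Y$ and~$\mu$. Lemma~\ref{lem:moments}(b) gives $\Err_S(\nu_Y,\epsilon_0)\le C\epsilon_0$, which is the upper bound in~\eqref{eq:rate2}.

\medskip\noindent\emph{Part (a).} Here we need a uniform version of~\eqref{eq:source}. Let $x\in S$ and $y\in\man$. If $A_0y$ and~$Ay$ both lie in $B(x,s)$, then $\norm{AA_0^{-1}x-x}<2s$. So $\eta\{A:Ay\in B(x,s)\}\le Cs^{d_G}$, by~\eqref{eq:tubes}. Since $|F_{x,\alpha}|\le C\epsilon^{|\alpha|/2}k_{2\epsilon}(x,\cdot)$, it follows that
\[
\norm{\bar F_{x,\alpha}}_\infty\le C\epsilon^{(|\alpha|+d_G)/2},\qquad \norm{\bar F_{x,\alpha}}_1\le C\epsilon^{(|\alpha|+d)/2}.
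\]
Now $(\bar\mu_N-\mu)(F_{x,\alpha})=(\mu_N-\mu)(\bar F_{x,\alpha})$. For $\epsilon\in[\delta_N,1/2]$, the number $\kappa=\log N/(N\epsilon^{q/2})$ is at most~$\epsilon^3$. Bernstein's inequality gives
\begin{equation}\label{eq:conc}
|(\bar\mu_N-\mu)(F_{x,\alpha})|\le C\epsilon^{(|\alpha|+d)/2}(\sqrt\kappa+\kappa)\le C\epsilon^{(d+|\alpha|+3)/2},
\end{equation}
except with a probability that can be made smaller than any prescribed negative power of~$N$ by enlarging~$C$. The function $F_{x,\alpha}$ is $(C/\epsilon)$-Lipschitz in~$x$. Taking a union bound over an $\epsilon^{d/2+5}$-net of~$S$, we see that with high probability \eqref{eq:conc} holds for all $x\in S$, all $|\alpha|\le4$ and all dyadic $\epsilon\in[\delta_N,1/2]$. Lemma~\ref{lem:moments}(b), with a dyadic $\epsilon\in[\delta_N,2\delta_N)$, gives the upper bound in~(a).

\medskip\noindent\emph{Part (b).} Apply Lemma~\ref{lem:design}(a) with $u=0$, so that $\nu_Y\equiv\bar\mu_N$. Let $\epsilon$ be the smallest dyadic number that is at least $\epsilon_0+\delta_N$. By \eqref{eq:transfer} and~\eqref{eq:conc}, the measure~$\nu_Y$ satisfies the hypothesis of Lemma~\ref{lem:moments}(b) on~$S$. Hence $\Err_S(\nu_Y,\epsilon)\le C(\epsilon_0+\delta_N)$. Since $(\log N/N)^{2/q}\log N=o(\delta_N)$, this is the upper bound in~\eqref{eq:rate1}. \qed

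\section{Proof of Lemma~\ref{lem:certificate}}\label{appCert}
The first inequality follows from~\eqref{eq:moments} on taking $P=P_x$. For the second, let $P$ attain the minimum in $\hat e=\hat e_{\nu,\epsilon}(x)$. For $y\in\man$ and $v=y-x$,
\begin{equation}\label{eq:graph}
(I-P_x)v=\tfrac12\mathrm{II}_x(P_xv,P_xv)+R_x(v,v,v)+O(\norm v^4),
\end{equation}
where $\mathrm{II}_x$ is the second fundamental form and $R_x$ is a uniformly bounded trilinear map. For $y$ near~$x$ this is Taylor's formula for~$\man$ as a graph, and for other~$y$ it is trivial.

Multiply~\eqref{eq:graph} by~$v^T$ and average against $k_\epsilon(x,\cdot)\nu/D_\nu(x)$. This gives
\[
\norm{(I-P_x)m_2}\le C(\norm{m_3}+\norm{m_4})\le C\epsilon\hat e,
\]
and hence $\norm{(I-P_x)P}\le C\hat e$. The projections $P$ and~$P_x$ have equal rank, so $\norm{P-P_x}^2=2\norm{(I-P_x)P}^2$. Thus $P=P_x+O(\hat e)$ and $\frac2\epsilon m_2=P_x+O(\hat e)$.

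Averaging~\eqref{eq:graph} itself now gives $(I-P_x)m_1=\frac\epsilon4H_x+O(\epsilon\hat e)$. Finally,
\[
\norm{P_xm_1}\le\norm{Pm_1}+C\hat e\norm{m_1}\le\epsilon\hat e+C\hat e\big(\norm{P_xm_1}+C\epsilon\big),
\]
so $\norm{P_xm_1}\le C\epsilon\hat e$ when $\hat e$ is small. Every term on the right of~\eqref{eq:moments} is therefore $O(\hat e)$. \qed

\end{document}
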